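# Asymptotic Bounds on the Chvátal Rank and the {0,1/2}-Rank in the 0/1-Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenbrand and Schulz proved that polytopes in the $n$-dimensional 0/1-cube have Chvátal rank $O(n^2\log n)$, and Del Pia recently obtained the optimal order $O(n^2)$. We show that the rank is at most $(\frac1{3\ln 2}+o(1))n^2$, which is less than $n^2/2$ for large $n$.

We also show that a quadratic bound holds when only $\{0,\frac12\}$-cuts are allowed. If an integral system $Ax\le b$ contains the bounds $0\le x\le 1$, then $(\frac1{2\ln 2}+o(1))n^2+\lceil\log_2\|A\|_\infty\rceil$ rounds of these cuts give a totally dual integral description of its integer hull. This is optimal up to a constant factor.

Finally, for large $n$ we construct polytopes in the cube of Chvátal rank at least $n^2/150$.

## 1. Introduction

The cutting planes of Gomory [11] and Chvátal [6] rest on one observation. If $c$ is integral and $cx\le\delta$ holds on a polytope $P$, then $cx\le\lfloor\delta\rfloor$ holds on the integer hull $P_I$. A *round* adds all these inequalities, and the *Chvátal rank* of $P$ is the number of rounds it takes to arrive at $P_I$. Let $r(n)$ be the largest Chvátal rank of a polytope in $[0,1]^n$.

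A round may combine the known inequalities with arbitrary nonnegative multipliers. Caprara and Fischetti [5] singled out the *$\{0,\frac12\}$-cuts* of an integral system $Ax\le b$. These are the inequalities
$$\tfrac12yAx\le\lfloor\tfrac12yb\rfloor,$$
where $y$ is a 0/1-vector and all entries of $yA$ are even. A round of such cuts appends all of them to the current system. The *$\{0,\frac12\}$-rank* is the number of these rounds needed to describe the integer hull, and it is at least the Chvátal rank. We call an integral system a *0/1-system* if it contains the rows $-x_i\le0$ and $x_i\le1$ for all $i$. We write $\|A\|_\infty$ for the largest absolute value of an entry of $A$, and $\log$ for $\log_2$.

**Main Results.** Our first result (Theorem 3.8) is
$$r(n)\le\Big(\frac1{3\ln2}+o(1)\Big)n^2,\qquad\frac1{3\ln2}=0.4808\ldots$$

Our second result (Theorem 3.9) is that every 0/1-system has $\{0,\frac12\}$-rank at most
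$$\Big(\frac1{2\ln2}+o(1)\Big)n^2+\lceil\log\|A\|_\infty\rceil,\qquad\frac1{2\ln2}=0.7213\ldots,$$
and is totally dual integral after this many rounds. In both bounds the $o(1)$ term depends on $n$ only. Thus, for coefficients of at most $O(n^2)$ bits, restricting the multipliers to $0$ and $\frac12$ does not change the order of the worst-case rank.

The same method bounds the depth of a single inequality $cx\le\delta$, valid for a nonempty integer hull in the cube, by a linear function of the encoding length of $c$ (Theorem 4.1). We also prove $r(n)\ge n^2/150$ for large $n$, and we show that both terms in the bound on the $\{0,\frac12\}$-rank are necessary (Section 5).

**Related Work.** Bockmayr, Eisenbrand, Hartmann, and Schulz [1] proved $r(n)=O(n^3\log n)$ by scaling the coefficients of an inequality bit by bit. Eisenbrand and Schulz [9] lowered this to $O(n^2\log n)$. Their key step removes one unit of integrality gap in two rounds, and it is the model for our Lemma 3.1. Linear lower bounds were given in [7, 9, 14]. Rothvoß and Sanità [15] then proved $r(n)=\Omega(n^2)$, with an unspecified constant, and suggested that simultaneous Diophantine approximation might improve the upper bound.

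The closest earlier result is Del Pia's bound $r(n)=O(n^2)$ [8]. Our proofs do not use it. The full text of [8] was not available to us, so we do not quote its constant or compare methods; we know of no earlier bound below $n^2$.

Gentile, Ventura, and Weismantel [10] proved that $\{0,\frac12\}$-cuts reach the integer hull in finitely many rounds if the system contains bounds on all variables. Buss and Clote [4] showed that, as regards proof size, division by 2 simulates general division with polynomial overhead. Brugger and Schulz [3] showed that integrality and total dual integrality after one round are hard to recognize. We know of no earlier quadratic bound on the $\{0,\frac12\}$-rank.

Section 2 collects the rules by which we derive inequalities. Section 3 proves the two rank bounds, Section 4 treats single inequalities, and Section 5 contains the lower bounds.

## 2. Preliminaries

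For a polytope $P\subseteq[0,1]^n$, let $P^{(0)}=P$, and let $P^{(t+1)}$ consist of the points of $P^{(t)}$ that satisfy $cx\le\lfloor\max_{y\in P^{(t)}}cy\rfloor$ for all $c\in\mathbb Z^n$. We denote by $\operatorname{dist}(u)$ the $\ell_1$-distance from a vector $u$ to the integer lattice.

We treat polytopes and 0/1-systems together. In either case $S\subseteq\{0,1\}^n$ is the set of integer solutions. A *form* is a function $f(x)=\delta-cx$ with $\delta\in\mathbb Z$ and $c\in\mathbb Z^n$, and it stands for the inequality $f\ge0$. It is *valid* if it is nonnegative on $S$, and *trivial* if it is nonnegative on the cube. We write $f\succeq g$ if $f-g$ is trivial. Given an integer $M\ge1$, a form is *admissible* if it is valid and at least $-M$ on the cube.

The *depth* $d(f)$ is the least $t$ such that $f\ge0$ on $P^{(t)}$. For a 0/1-system, $d_2(f)$ is the least $t$ such that $f$ is a nonnegative *integer* combination of the constant form $1$ and the rows present after $t$ rounds of $\{0,\frac12\}$-cuts.

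For $v\in\{0,1\}^n$, let $\ell_i^v=x_i$ if $v_i=0$ and $\ell_i^v=1-x_i$ if $v_i=1$. Put $\ell^v=\sum_i\ell_i^v$.

**Lemma 2.1.**

(a) *Trivial forms have $d=0$, and $d(f+g)\le\max\{d(f),d(g)\}$. Hence $f\succeq g$ implies $d(f)\le d(g)$. The same holds for $d_2$.*

(b) *We have $d(f)\le1+d(mf+m-1)$ for every integer $m\ge1$, and $d_2(f)\le1+d_2(2f+1)$.*

(c) *If $f$ is admissible and $v\in\{0,1\}^n$, then $d(f+M\ell^v)\le1$ and $d_2(f+M\ell^v)\le\lceil\log\|A\|_\infty\rceil$.*

**Proof.** (a) If the vertex $v$ minimizes $f$ on the cube, then $f=f(v)+\sum_i|c_i|\ell_i^v$. This settles trivial forms, and the rest follows from the definitions.

(b) For $d$, round the inequality $f\ge-(m-1)/m$. For $d_2$, let $2f+1=\sum_i(2y_i'+y_i'')g_i+z$ with rows $g_i$, integers $y_i',z\ge0$, and $y_i''\in\{0,1\}$. Then $\sum_iy_i''g_i=2g+z'$, where $g$ is a $\{0,\frac12\}$-cut and $z'\in\{0,1\}$. The form $f-g-\sum_iy_i'g_i$ equals $(z+z'-1)/2$. This is an integer and therefore nonnegative.

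(c) The form $f+M\ell^v$ is nonnegative at every vertex of the cube other than $v$. So it is trivial if $v\in S$. Let $v\notin S$. Since $f+M\ell^v\succeq M(\ell^v-1)$, it suffices to derive $\ell^v-1$. The minimum of $\ell^v$ on $P$ is positive, so $d(\ell^v-1)\le1$.

In a 0/1-system some row $g$ has $g(v)\le-1$. Hence $2^a\ell^v-1\succeq g$ for $a=\lceil\log\|A\|_\infty\rceil$. Now apply (b) $a$ times, using $2^j\ell^v-1=2(2^{j-1}\ell^v-1)+1$. ∎

The next lemma is the standard estimate for Hilbert bases.

**Lemma 2.2.** *Every valid form is a sum of forms that are admissible for $M=(n+2)!$.*

**Proof.** The real vectors $(\delta,c)$ that lie in a given orthant and satisfy $\delta-cx\ge0$ on $S$ form a pointed cone defined by a $0/\pm1$-matrix. By Cramer's rule, its extreme rays have integral generators with entries of absolute value at most $n!$. Write an integral point of the cone as a nonnegative combination of at most $n+1$ generators, and round the coefficients down. The remainder is an integral point of the cone with entries of absolute value at most $(n+1)!$. Both the generators and the remainder are admissible. ∎

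We use basic properties of entropy, measured with natural logarithms, and the following coupling inequality.

**Theorem 2.3 (Marton [13]; see also [2, Chapter 8]).** *Let $\nu$ be a product probability measure on $\mathbb R^n$, and let $\mu$ be a probability measure with relative entropy $D(\mu\|\nu)<\infty$. There is a coupling of $\mu$ and $\nu$ in which the expected number of differing coordinates is at most $\sqrt{nD(\mu\|\nu)/2}$.*

## 3. Upper Bounds on the Rank

We split an inequality recursively into valid inequalities whose sum misses it by a constant. Each unit of this constant costs two Chvátal rounds, or three rounds of $\{0,\frac12\}$-cuts. Cheap splittings of $cx\le\delta$ come from lattice points near a line with direction $c$, and an entropy argument supplies these points.

### 3.1. Splitting Trees

Fix $M$. A *splitting tree* for an admissible form $f$ is a finite rooted binary tree labeled with admissible forms such that

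- the root is $f$ and the leaves are trivial;
- for each inner node $g$ with children $g_1,g_2$, the form $g_1+g_2-g$ is constant.

The *excess* of an inner node is $\gamma_g=\max\{g_1+g_2-g,\,0\}$, and leaves have excess $0$. The *weight* of the tree is the largest sum of $\gamma_g+2$ over the inner nodes of a root-leaf path. Let $\omega(f)$ be the least weight of a splitting tree for $f$. It is finite, since $f$ can be split into $f+M$ and $0$.

In the next two proofs we fix an optimal tree and write $\omega_g$ for the weight of the subtree at $g$. The children of $g$ satisfy $\omega_{g_i}\le\omega_g-\gamma_g-2$.

**Lemma 3.1.** *Every admissible form satisfies $d(f)\le2\omega(f)+2n+1$.*

**Proof.** Let $m_g=2^hM$, where $h$ is the height of the subtree at $g$. For a node $g$, integers $0\le s\le\gamma_g$ and $0\le k\le n$, and $v\in\{0,1\}^n$, put
$$G=G(g,s,k,v)=g+s+m_g(\ell_1^v+\dots+\ell_k^v).$$
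We prove $d(G)\le t:=1+2(\omega_g-s)+2(n-k)$ by induction on $t$. The lemma is the case $g=f$, $s=k=0$.

If $g$ is a leaf, then $G$ is trivial. If $k=n$, Lemma 2.1(c) applies. Assume neither holds. If $s=\gamma_g$, then $G\succeq G(g_1,0,k,v)+G(g_2,0,k,v)$, and both summands have a smaller value of $t$.

Otherwise let $m=m_g$ and $\ell\in\{x_{k+1},1-x_{k+1}\}$. By induction, $G+1$ and $G+m\ell$ have depth at most $t-2$. Since
$$(m-1)(G+1)+(G+m\ell)=m(G+\ell)+m-1,$$
we get $d(G+\ell)\le t-1$. The two forms $G+\ell$ add up to $2G+1$, so $d(G)\le t$. ∎

This proof divides by large numbers. With division by 2 alone, the coefficients of the $\ell_i^v$ have to be built up gradually. Treating the variables one after another would cost too much, so we raise all coefficients simultaneously.

**Lemma 3.2.** *For a 0/1-system, every admissible form satisfies*
$$d_2(f)\le3\omega(f)+4n+4\lceil\log M\rceil+\lceil\log\|A\|_\infty\rceil.$$

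**Proof.** Let $\beta_p=0$ for $p\le0$, let $(\beta_1,\dots,\beta_4)=(1,2,3,5)$, and let $\beta_{p+4}=2\beta_p+3$ for $p\ge1$. The positive terms begin $1,2,3,5,5,7,9,13,13$. We have

1. $\beta_{p+1}=\beta_p$ if $4\mid p$ and $p\ne0$;
2. $\beta_{p+1}+\beta_{p-2}\le2\beta_p$ if $4\nmid p$;
3. $2\beta_{p-4}\le\beta_p$ for all $p$.

One checks these directly for $p\le6$, and the recurrence gives the remaining cases. Put
$$B_p^v=\sum_{i=1}^n\beta_{p-4(i-1)}\,\ell_i^v,\qquad p^*=4n+4\lceil\log M\rceil.$$
Then $B_0^v=0$, and $B_{p^*}^v\succeq M\ell^v$ by property 3.

For integers $0\le s\le\gamma_g$ and $p\le p^*$, where $p$ may be negative, let $G=G(g,s,p,v)=g+s+B_p^v$. We prove
$$d_2(G)\le t:=\lceil\log\|A\|_\infty\rceil+3(\omega_g-s)+p^*-p$$
by induction on $t$. The lemma is the case $g=f$, $s=p=0$. If $g$ is a leaf or $p=p^*$, Lemma 2.1 applies. Three cases remain.

If $s=\gamma_g$, property 3 gives $G\succeq G(g_1,0,p-4,v)+G(g_2,0,p-4,v)$. By induction both summands have $d_2\le t-2$.

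If $s<\gamma_g$ and $4\nmid p$, property 2 gives
$$2G+1\succeq G(g,s,p+1,v)+G(g,s+1,p-2,v).$$
Both summands have $d_2\le t-1$, so $d_2(G)\le t$.

Finally, let $s<\gamma_g$ and $4\mid p$. If $p=4(i-1)$ with $1\le i\le n$, then $B_p^v$ does not depend on $v_i$, and $B_{p+1}^v=B_p^v+\ell_i^v$ by property 1. So $G+x_i$ and $G+1-x_i$ both have $d_2\le t-1$, and their sum is $2G+1$. For every other multiple $p$ of 4 we have $G=G(g,s,p+1,v)$. ∎

### 3.2. Pieces of an Inequality

Fix an admissible form $f=\delta-cx$. A *piece* is an element $\pi=(\lambda,z)$ of the group $\mathbb R\times\mathbb Z^n$. Its *length* is $\lambda$, its *error* is $w=z-\lambda c$, and we put $\|\pi\|=\|w\|_1$. If $0\le\lambda\le1$, define
$$F_\pi=\Big\lfloor\lambda\delta+\sum_iw_i^+\Big\rfloor-zx,\qquad w_i^+=\max\{w_i,0\}.$$
Without the rounding, this function equals $\lambda f+\sum_i(w_i^+-w_ix_i)$, which is at least $\lambda f$ on the cube. So $F_\pi\ge\lfloor\lambda f\rfloor$ at all 0/1-points, and $F_\pi$ is admissible. Also $F_{(1,c)}=f$. We write $\omega(\pi)$ for $\omega(F_\pi)$.

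Let $\pi,\pi'$ have nonnegative lengths with sum at most 1, and put
$$\sigma(\pi,\pi')=\tfrac12\big(\|\pi\|+\|\pi'\|-\|\pi+\pi'\|\big).$$
The triangle inequality gives $0\le\sigma(\pi,\pi')\le\min\{\|\pi\|,\|\pi'\|\}$. Since $w_i^+=(|w_i|+w_i)/2$, the form $F_\pi+F_{\pi'}-F_{\pi+\pi'}$ is a constant of value at most $\sigma(\pi,\pi')+1$. Therefore
$$\omega(\pi+\pi')\le\sigma(\pi,\pi')+3+\max\{\omega(\pi),\omega(\pi')\}.\tag{1}$$

Let $W(L)$ be the supremum of $\omega(\pi)$ over all pieces of length in $[0,\min\{L,1\}]$, whatever their error. If the length is at most $1/M$, then $F_\pi$ splits into the trivial forms $F_\pi+1$ and $0$. Thus
$$W(1/M)\le3,\qquad\omega(f)\le W(1).\tag{2}$$

**Lemma 3.3.** *Let $K=2^k\ge4$, $L>0$, and $\tau\in\mathbb R$. Suppose that $\pi_0,\dots,\pi_{K-1}$ are pieces, that $\pi_i$ has length in $[\tau+iL,\tau+(i+1)L)$, and that $\|\pi_i-\pi_j\|\le D$ for all $i,j$. Then*
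$$W(2KL)\le W(2L)+(k+9)(D/2+3).$$

**Proof.** Put $\pi_{ij}=\pi_j-\pi_i$. Consider $\pi_{ij}$ with $i<j$ and length at most 1. Split it at a middle index, and continue until only pieces $\pi_{h,h+1}$ remain. These have length less than $2L$.

Let $\xi_0,\dots,\xi_r$ be a root-leaf path of this recursion, so $r\le k$, and let $\xi_h'$ be the sibling of $\xi_h$. The values of $\sigma$ telescope:
$$\sum_{h=1}^r\sigma(\xi_h,\xi_h')=\frac12\Big(\sum_{h=1}^r\|\xi_h'\|+\|\xi_r\|-\|\xi_0\|\Big)\le\frac{(k+1)D}2.$$
By (1), $\omega(\pi_{ij})\le W(2L)+(k+1)D/2+3k$.

Now take any piece of length in $[0,\min\{2KL,1\}]$. Split off copies of $\pi_{0,K-1}$ as long as they fit. This happens at most three times, because $\pi_{0,K-1}$ is longer than $(K-2)L\ge KL/2$. Then split off the longest $\pi_{0j}$ with $j\ge1$ that fits, if there is one. What remains is shorter than $2L$. Each of these at most four splits contributes at most $D+3$ in (1), and the claim follows. ∎

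### 3.3. Lattice Points Near a Line

Let $N$ be an integer with $\ln N>3$. Choose $\Lambda$ uniformly from $[0,1)$, and let $X_1,X_2,\dots$ be its digits in base $N$. For $0<\rho\le1$, choose $U$ uniformly from $[0,\rho)^n$, independently of $\Lambda$, and put
$$Y=\Lambda c+U\pmod{\mathbb Z^n}.$$
We call a position $j$ *$\rho$-hidden* if $H(X_j\mid Y,X_{<j})\ge3$.

**Lemma 3.4.** *At most $n\ln(1/\rho)/(\ln N-3)$ positions are not $\rho$-hidden.*

**Proof.** Let $h$ denote differential entropy on the torus $\mathbb R^n/\mathbb Z^n$. We have $h(Y)\le0$ and $h(Y\mid\Lambda)=n\ln\rho$. By the chain rule, for every $J$,
$$\sum_{j\le J}\big(\ln N-H(X_j\mid Y,X_{<j})\big)=I(X_1,\dots,X_J;Y)\le I(\Lambda;Y)\le n\ln(1/\rho).$$
All summands are nonnegative, and a position that is not hidden contributes more than $\ln N-3$. ∎

For $u\in[0,\rho)^n$, define $\Phi(u)\in L^2(\{1,\dots,n\}\times[0,\rho])$ by
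$$\Phi(u)(i,y)=\mathbf 1[u_i\le y]-y/\rho.$$
Then
$$\|\Phi(u)-\Phi(u')\|_2^2=\|u-u'\|_1.\tag{3}$$
Moreover, $\|\Phi(U)\|_2^2$ is a sum of $n$ independent variables with values in $[0,\rho]$ and mean $\int_0^\rho\frac y\rho(1-\frac y\rho)\,dy=\rho/6$. Hence
$$\mathbb E\,\big|\|\Phi(U)\|_2^2-\rho n/6\big|\le\rho\sqrt n.\tag{4}$$

A hidden position yields a piece whose error is the difference of two points of the box $[0,\rho)^n$. Marton's inequality lets us concatenate many such pieces so that their errors almost telescope.

**Lemma 3.5.** *Let $\varepsilon>0$ and $n\ge n_0(N,\varepsilon)$. Let $j$ be $\rho$-hidden and $L=N^{1-j}$. Then there are pieces $\pi_0,\dots,\pi_{N-1}$ and points $u_0,\dots,u_{N-1}\in[0,\rho)^n$ such that, for all $i,i'$, the length of $\pi_i$ lies in $[iL,(i+1)L)$ and*
$$\|\Phi(u_i)\|_2^2\le(\tfrac16+\varepsilon)\rho n,\qquad\|\pi_i-\pi_{i'}\|\le\|u_i-u_{i'}\|_1+\varepsilon\rho n.$$

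**Proof.** Let $(\Lambda',U')$ be a conditionally independent copy of $(\Lambda,U)$ given $(Y,X_{<j})$. Let $X_j'$ be the $j$-th digit of $\Lambda'$, and put $p=\Pr[|X_j-X_j'|\ge2]$. Conditioning on whether this event occurs gives
$$3\le H(X_j\mid Y,X_{<j},X_j')\le H(X_j\mid X_j')\le\ln2+\ln3+p\ln N.$$
So $p\ge1/\ln N$. By symmetry, the event $E=\{X_j'\ge X_j+2\}$ has probability at least $1/C$, where $C=2\ln N$.

On $E$, the number $T=\Lambda'-\Lambda$ lies in $(L/N,L)$, and $Tc+U'-U$ is integral. Thus $(T,\,Tc+U'-U)$ is a piece with error $U'-U$.

Let $\mu$ be the law of $(U,T,U')$ conditioned on $E$. Its first and last marginals have density at most $C$ with respect to the uniform measure on $[0,\rho)^n$, and so relative entropy at most $\ln C$. Applying Theorem 2.3 to both, we can couple them with each other at expected $\ell_1$-distance at most $\rho\sqrt{2n\ln C}$.

Sample alternately from the conditional distributions of $\mu$ and of this coupling. This gives triples $(U_r,T_r,U_r')$ for $0\le r\le N^2$, each with law $\mu$, such that $\mathbb E\|U_r'-U_{r+1}\|_1\le\rho\sqrt{2n\ln C}$. By (4) and the density bound, the expectation of
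$$\sum_{r<N^2}\|U_r'-U_{r+1}\|_1+\sum_{r\le N^2}\big|\|\Phi(U_r)\|_2^2-\rho n/6\big|\tag{5}$$
is at most $(N^2+1)(\sqrt{2\ln C}+C)\rho\sqrt n$. This is at most $\varepsilon\rho n$ once $n\ge n_0(N,\varepsilon)$. Fix an outcome for which (5) is at most $\varepsilon\rho n$.

Let $\Pi_r$ be the sum of the pieces belonging to the triples $0,\dots,r-1$. For $r<r'\le N^2$, the error of $\Pi_{r'}-\Pi_r$ is
$$U_{r'}-U_r+\sum_{h=r}^{r'-1}(U_h'-U_{h+1}),$$
so $\|\Pi_{r'}-\Pi_r\|\le\|U_{r'}-U_r\|_1+\varepsilon\rho n$. The lengths of $\Pi_0,\dots,\Pi_{N^2}$ start at 0, increase in steps smaller than $L$, and end above $NL$. For each $i<N$, choose $r$ such that $\Pi_r$ has length in $[iL,(i+1)L)$, and set $\pi_i=\Pi_r$ and $u_i=U_r$. ∎

Two independent points of the box have expected distance $\rho n/3$. The points $u_i$ are not independent, but the next lemma will let us select some whose distances are hardly larger. Its proof is a density increment argument. A related statement on arithmetic progressions is due to Gunderson, Leader, Prömel, and Rödl [12].

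Given a graph on $\{0,\dots,K^m-1\}$, call $h\in\{1,\dots,m\}$ *good* if there are $K$ consecutive intervals of $K^{h-1}$ vertices each and an independent set with one vertex in each of them.

**Lemma 3.6.** *For all integers $K,q\ge2$ there is a number $B(K,q)$, independent of $m$, such that if the graph has no clique of size $q$, then all but at most $B(K,q)$ values of $h$ are good.*

**Proof.** For $h=m,\dots,1$ we maintain an interval of $K^h$ vertices and a subset $Z$ of density $\alpha>0$ in it. Initially $Z$ contains all vertices. In each step we divide the interval into $K$ equal parts, move to one part, and restrict $Z$ to it. If $h$ is good, we move to a part of largest density. If $h$ is not good, there are two cases.

*Some part has density below $\alpha/2$.* Then another part has density at least $\alpha(1+\frac1{2K})$, and we move there.

*All parts have density at least $\alpha/2$.* Choose a uniformly random element of $Z$ in each part, independently. These vertices always span an edge, so for some two parts the chosen vertices are adjacent with probability at least $2/K^2$. Hence some vertex of $Z$ is adjacent to at least a $2/K^2$ fraction of $Z$ in another part. We record this vertex, move to that part, and keep only its neighbors in $Z$. The new density is at least $\alpha/K^2$.

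The recorded vertices form a clique, so the second case occurs fewer than $q$ times. Since densities never exceed 1, the first case occurs at most $2q\ln K/\ln(1+\frac1{2K})$ times. ∎

### 3.4. Summing over All Scales

**Proposition 3.7.** *Every admissible form satisfies*
$$\omega(f)\le\Big(\frac1{6\ln2}+o(1)\Big)n^2+6\log M,$$
*where the $o(1)$ term depends on $n$ only.*

**Proof.** Fix $0<\varepsilon\le1/6$. Choose integers $q\ge1+1/\varepsilon$ and $k\ge9/\varepsilon$, and put $K=2^k$. Choose a positive integer $m\ge B(K,q)/\varepsilon$, and put $N=K^m$. These numbers depend only on $\varepsilon$, and $3\le\varepsilon\ln N$. Let $n\ge n_0(N,\varepsilon)$. We claim that if $j$ is $\rho$-hidden, then
$$W(2N^{2-j})\le W(2N^{1-j})+(\tfrac16+5\varepsilon)\rho n\log N+6\log N.\tag{6}$$

Take $L$, $\pi_i$, and $u_i$ from Lemma 3.5. Join $i$ and $i'$ by an edge if $\langle\Phi(u_i),\Phi(u_{i'})\rangle<-\varepsilon\rho n$. As in the Plotkin and Elias bounds for codes, this graph has no clique $Q$ of size $q$. Such a clique would give
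$$0\le\Big\|\sum_{i\in Q}\Phi(u_i)\Big\|_2^2<q\rho n/3-q(q-1)\varepsilon\rho n<0.$$
By (3), nonadjacent vertices satisfy $\|\pi_i-\pi_{i'}\|\le(\frac13+5\varepsilon)\rho n$. Any two vertices satisfy $\|\pi_i-\pi_{i'}\|\le2\rho n$.

For $h=1,\dots,m$, apply Lemma 3.3 with $K^{h-1}L$ in place of $L$. If $h$ is good, use the pieces of the independent set and $D=(\frac13+5\varepsilon)\rho n$. Otherwise use the pieces $\pi_{iK^{h-1}}$ for $0\le i<K$ and $D=2\rho n$. By Lemma 3.6, the latter happens at most $\varepsilon m$ times. Summing over $h$ gives
$$W(2NL)\le W(2L)+(k+9)m\big((\tfrac16+\tfrac72\varepsilon)\rho n+3\big).$$
Since $(k+9)m\le(1+\varepsilon)\log N$, this proves (6).

By Lemma 3.4 every position is 1-hidden. Let $\rho_j$ be the infimum of those $\rho$ for which $j$ is $\rho$-hidden. Then (6) also holds with $\rho_j$ in place of $\rho$. Again by Lemma 3.4,
$$\sum_j\rho_j=\int_0^1\#\{j:\rho_j>\rho\}\,d\rho\le\frac n{\ln N-3}\int_0^1\ln\frac1\rho\,d\rho\le\frac n{(1-\varepsilon)\ln N}.$$
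Let $J$ be the least integer with $2N^{1-J}\le1/M$, so that $(J-1)\log N\le\log(2MN)$. Adding (6) for $j=2,\dots,J$ and using (2), we obtain
$$\omega(f)\le3+\frac{1/6+5\varepsilon}{(1-\varepsilon)\ln2}\,n^2+6\log(2MN).$$
As $\varepsilon$ was arbitrary, the proposition follows. ∎

We can now prove the two rank bounds.

**Theorem 3.8.** *Every polytope in $[0,1]^n$ has Chvátal rank at most $(\frac1{3\ln2}+o(1))n^2$. In particular, $r(n)<n^2/2$ for all sufficiently large $n$.*

**Proof.** Take $M=(n+2)!$, so that $\log M=O(n\log n)$. Lemma 3.1 and Proposition 3.7 give the stated bound for the depth of every admissible form. By Lemmas 2.2 and 2.1(a) it holds for every valid form, and the valid forms describe $P_I$. ∎

**Theorem 3.9.** *Let $Ax\le b$ be a 0/1-system in $n$ variables. After*
$$\Big(\frac1{2\ln2}+o(1)\Big)n^2+\lceil\log\|A\|_\infty\rceil$$
*rounds of $\{0,\frac12\}$-cuts, the resulting system describes the integer hull and is totally dual integral. The $o(1)$ term depends on $n$ only.*

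**Proof.** The preceding proof, with Lemma 3.2 in place of Lemma 3.1, bounds $d_2(f)$ by the stated number for every valid form $f$. So the resulting system describes $\operatorname{conv}(S)$.

If $S=\emptyset$, total dual integrality is vacuous. Otherwise let $c\in\mathbb Z^n$ and $\delta=\max_{x\in S}cx$. Then $\delta-cx$ is a nonnegative integer combination of the rows and the constant 1. Evaluation at a maximizer shows that the constant has coefficient 0. The other coefficients are therefore an integral optimal dual solution. ∎

## 4. An Upper Bound on the Depth

Eisenbrand and Schulz [9] bound the depth of $cx\le\delta$ by $n^2+2n(1+\lfloor\log\|c\|_\infty\rfloor)$ and by $n+\|c\|_1$. Splitting trees give a bound that is linear in the encoding length of $c$ and holds for every $n$. Put $\langle c\rangle=\sum_{i:\,c_i\ne0}\log|c_i|$.

**Theorem 4.1.** *Let $S\ne\emptyset$, and let $f=\delta-cx$ be a valid form with $c\ne0$. For a polytope in the cube and for a 0/1-system, respectively,*
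$$d(f)\le\tfrac12\langle c\rangle+6n+6\lceil\log\|c\|_1\rceil+13,$$
$$d_2(f)\le\tfrac34\langle c\rangle+10n+13\lceil\log\|c\|_1\rceil+18+\lceil\log\|A\|_\infty\rceil.$$

**Proof.** Since $S\ne\emptyset$, the form $f$ is admissible for $M=\|c\|_1$. Splitting off the piece $(L,z)$, where $z$ is a lattice point nearest to $Lc$, gives
$$W(2L)\le W(L)+\operatorname{dist}(Lc)+3$$
by (1). Let $J=\lceil\log M\rceil+1$. For every $\theta\in[1,2]$ it follows from (2) that
$$\omega(f)\le3+3J+\sum_{j=1}^J\operatorname{dist}(\theta2^{-j}c).$$

Choose $\theta$ uniformly. An antiderivative of $\operatorname{dist}(y)-\frac14$ on the real line varies by $\frac1{16}$. So, for $a>0$,
$$\mathbb E\operatorname{dist}(\theta a)\le\min\Big\{\frac{3a}2,\ \frac14+\frac1{16a}\Big\}.$$
Apply this with $a=2^{-j}|c_i|$, where $c_i\ne0$. The at most $1+\log|c_i|$ terms with $a\ge\frac12$ contribute at most $\frac14\log|c_i|+\frac12$. The others contribute at most $\frac32$. Hence $\omega(f)\le\frac14\langle c\rangle+2n+3\lceil\log M\rceil+6$. Now apply Lemmas 3.1 and 3.2. ∎

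## 5. Explicit Lower Bounds on the Rank

We follow the strategy of Rothvoß and Sanità [15]. They take a knapsack set with random and binary weights, add one fractional vertex, and show that every integral vector separating this vertex is long. An exact averaging argument replaces their greedy knapsack solution and gives an explicit constant.

**Theorem 5.1.** *For all sufficiently large $n$, we have $r(n)\ge n^2/150$.*

**Proof.** *The weights.* Let $k=\lfloor n/5\rfloor$, $m=n-2k-3$, and
$$R(\lambda)=\frac m{2e}\cdot\frac{(n^4\lambda)^{-1/m}}{1+1/\lambda}.$$
Choose $\alpha\in[0,1]^m$ uniformly. Each $\lambda\alpha_i\bmod1$ has density at most $1+1/\lambda$, and an $\ell_1$-ball of radius $R$ has volume at most $(2eR/m)^m$. Hence
$$\Pr[\operatorname{dist}(\lambda\alpha)\le R(\lambda)]\le1/(n^4\lambda).$$
The sum of these bounds over $\lambda\in\frac1n\mathbb Z\cap(0,2^k]$ is less than 1. Fix $\alpha$ for which none of these events occurs.

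Round each $\alpha_i$ down to a multiple $a_i$ of $2^{1-k}$, and put $a=(a_0,\dots,a_m)$ with $a_0=1$. For $0<\lambda\le2^k/n$ and $\lambda'=\lceil n\lambda\rceil/n$ we have
$$\operatorname{dist}(\lambda a)\ge R(\lambda')-3.\tag{7}$$

*The polytope.* Write points of $\mathbb R^n$ as $(x,y,y',s)$, with blocks of sizes $m+1,k,k,2$. Put $\operatorname{val}(y)=\sum_{j=1}^k2^{-j}y_j$ and
$$\varphi=ax+\operatorname{val}(y)+\operatorname{val}(y')+s_1+s_2.$$
Let $p(\eta)$ be the center of the cube with the coordinate $x_0$ increased by $\eta$. Let $S$ be the set of 0/1-points with $\varphi\le\varphi(p(0))$, and let $P=\operatorname{conv}(S\cup\{p(n^{-3})\})$. Then $P_I=\operatorname{conv}(S)$, and $p(\eta)\notin P_I$ for $\eta>0$.

Let $Q=\{x\in[0,1]^{m+1}:a(x-\frac12\mathbf 1)=0\}$. We claim that
$$(\bar x,\tfrac12,\dots,\tfrac12)\in P_I\quad\text{for all }\bar x\in Q.\tag{8}$$
We may assume that $\bar x$ is a vertex of $Q$, so it has at most one fractional coordinate. Round it to a random 0/1-vector $x$ with mean $\bar x$. Then $T=a(x-\frac12\mathbf 1)$ is a multiple of $2^{-k}$ with mean 0 and $|T|<1$.

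Choose $y\in\{0,1\}^k$ uniformly and independently of $x$. There is a unique $y'\in\{0,1\}^k$ for which
$$\iota=T+\operatorname{val}(y)+\operatorname{val}(y')-(1-2^{-k})$$
is an integer. This $y'$ is uniform, $\iota\in\{-1,0,1\}$, and $\mathbb E\iota=0$. Choose $s\in\{0,1\}^2$ uniformly subject to $s_1+s_2=1-\iota$. The point $(x,y,y',s)$ satisfies $\varphi=\varphi(p(0))$ and has the mean required in (8).

*Separating vectors are long.* Let $n^32^{-k}\le\eta\le n^{-3}$. Call $z\in\mathbb Z^n$ *separating* if $zp(\eta)>\max_{v\in S}zv$. Let $\bar z$ be the $x$-block of such a vector, and let $z_0$ be its coefficient of $x_0$. By (8) and linear programming duality,
$$\eta z_0>\max_{x\in Q}\bar z(x-\tfrac12\mathbf 1)=\tfrac12\min_{\lambda\in\mathbb R}\|\bar z-\lambda a\|_1.$$
Thus $z_0\ge1$, and a minimizing $\lambda$ satisfies $|\lambda-z_0|<2\eta z_0$. We claim that, uniformly in $\eta$,
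$$\eta z_0\ge(1-o(1))\frac m{4e}\,\eta^{1/m}.\tag{9}$$
This is clear if $z_0\ge n/\eta$. Otherwise $\frac12\le\lambda\le2n/\eta\le2^k/n$, and (7) gives $2\eta z_0>R(\lambda')-3=\Omega(n)$. So $z_0\ge n^3$ and $1/\lambda'=o(1)$. Since $\lambda'\le3n/\eta$, the same inequality now yields (9).

*Counting rounds.* Suppose $p(\eta)\in P^{(t)}$. Let $\zeta$ be the lower bound on $z_0$ given by (9), and put $\eta'=\eta-1/\zeta$. Then $\eta'=\eta(1-O(1/n))>0$.

If $z$ is not separating, its cut holds at $p(\eta)$ and at $p(0)\in P_I$, and hence at $p(\eta')$. If $z$ is separating, then $zp(\eta')\le zp(\eta)-1$, so its cut again holds at $p(\eta')$. Therefore $p(\eta')\in P^{(t+1)}$.

In passing from $\eta$ to $\eta'$, the quantity $\eta^{1/m}$ decreases by at most $(1+o(1))4e/m^2$. It starts at $1-o(1)$, and it must fall to $2^{-1/3}+o(1)$ before $\eta$ leaves the range considered. Since $m=(3/5+o(1))n$, the rank of $P$ is at least
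$$(1-o(1))\,\frac{9(1-2^{-1/3})}{100e}\,n^2.$$
The constant is $0.00683\ldots>1/150$. ∎

**Corollary 5.2.** *For large $n$ and every integer $\Delta\ge1$, the largest $\{0,\frac12\}$-rank of a 0/1-system in $n$ variables with $\|A\|_\infty\le\Delta$ is $\Theta(n^2+\log\Delta)$.*

**Proof.** The upper bound is Theorem 3.9. For the quadratic term, take $S$ and $P$ from the preceding proof, and consider the bounds $0\le x\le1$ together with $\ell^v\ge1$ for all $v\in\{0,1\}^n\setminus S$. This system has $\|A\|_\infty=1$ and integer solution set $S$, and it holds on $P$. Its $\{0,\frac12\}$-rank is therefore at least $n^2/150$.

For the logarithmic term, let $k=\lfloor\log\Delta\rfloor\ge1$, and consider the bounds together with $2^kx_1\ge1$. We show by induction that the point $u_j=2^{j-k}e_1$ satisfies all rows after $j\le k$ rounds. This is clear for $j=0$.

Let $j<k$, and let $g$ be a row after $j+1$ rounds. Then $g(e_1)\ge0$, and $2g(u_j)+1\ge0$ by induction. If $g(0)\ge0$, then $g(u_{j+1})\ge0$ by convexity. Otherwise $g(0)\le-1$, and $g(u_{j+1})=2g(u_j)-g(0)\ge0$. Thus $\frac12e_1$ survives $k-1$ rounds, and the rank is at least $k$. ∎

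## 6. Concluding Remarks

For large $n$, the ratio $r(n)/n^2$ lies between $1/150$ and $0.481$. We have not determined the true constant, and we do not know whether the ratio converges. The $o(1)$ term in Proposition 3.7 tends to zero very slowly, so Theorem 4.1 gives the more useful estimate in moderate dimension. It also remains open whether, for systems with bounded coefficients, $\{0,\frac12\}$-cuts need a larger leading constant than general cuts.
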